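\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\pf}{\par\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\par\noindent{\bf #1:} }
\begin{document}

\noindent{\bf THE MODEL MATCHING PROBLEM FOR NON-LINEAR DISCRETE INPUT - OUTPUT SYSTEMS UNDER LINEAR FEEDBACK. SOLVABILITY CONDITIONS AND A SHARP LOCAL RATE.}

\vskip 10pt
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small\noindent{\bf Abstract:} We ask when linear feedback can make a polynomial discrete input - output system with cross-products reproduce the solutions of an autonomous linear model. Kotsios gave sufficient conditions for feedback with finitely many delays. We give necessary and sufficient ones, describe all the solutions, and show that almost every plant of degree at least three has none. We then allow infinitely many delays. Suppose that the input occurs in the linear part of the plant. One linear feedback matches the model locally, with internal stability and for all nonlinear terms, if and only if the model is stable, the linear part is stabilizable and a nonresonance condition holds. Here the error decays faster than every exponential, and it is zero for a suitable initial state of the controller. For coprime linear parts and a generic stable model of order $n$, the error is at most $\exp(-(\kappa+o(1))t^{(n+2)/(n+1)})$, with $\kappa$ explicit. If the modes of the model are multiplicatively independent and one is dominant, both the exponent and $\kappa$ are optimal for almost every plant whose linear input part contains the largest input delay and has no stable zero.

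\vskip 5pt\noindent{\bf Keywords:} Nonlinear, Discrete, Model Matching, Cross-products, Internal Stability, Entire Functions.}

\section{Introduction}
Polynomial difference equations are a common description of sampled nonlinear processes, and linear controllers are the easiest ones to design. It is therefore natural to ask how closely a linear controller can make such a process behave like a linear one. We consider the plants
\begin{equation}\label{plant}
y(t)+\sum_{i=1}^k a_iy(t-i)=\sum_{j=0}^m b_ju(t-j)+G[y,u](t),
\end{equation}
where $k\ge1$ and $G$ is a real polynomial in $y(t-1),\ldots,y(t-k)$, $u(t),\ldots,u(t-m)$, all of whose terms have degree at least two. Products of inputs and outputs, the cross-products, are allowed. In short, $Ay=Bu+G[y,u]$. Given a linear model $A_dy^*=0$ of order $n$, we seek a linear law $u=Sy$ under which the plant reproduces the solutions $y^*$.

This problem was studied by Kotsios \cite{K}, with the factorization technique that he also used in \cite{K2}. His main result, \cite[Theorem 5.2]{K}, supplies a polynomial $S$ when certain remainders vanish and certain linear factors of the plant have a divisor in common with $A_d$. These conditions are only sufficient. The plant has to start on a trajectory of the model, and internal stability is left aside.

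Other approaches use nonlinear compensators and admit models with inputs. Kotta \cite{Ko} characterizes local solvability by means of the implicit function theorem. Belikov, Hal\'as, Kotta and Moog \cite{BHKM} construct compensators from generalized transfer functions. In both cases the compensator is computed from the whole nonlinear plant.

We keep the feedback linear. To explain the method, take the bilinear system from the introduction of \cite{K},
\begin{equation}\label{bil}
y(t)+y(t-1)=u(t-1)+y(t-2)u(t-1),
\end{equation}
and the model $y^*(t)=\frac12y^*(t-1)$. The input which produces $c2^{-t}$ contains all the exponentials $2^{-jt}$, $j\ge1$, and no linear controller of finite order generates all of them. However, the product $\prod_{j\ge2}(1-2^{-j}x)$ is an entire function of the delay variable $x$. If we place it in the denominator of $S$, the unwanted exponentials disappear from the output, and what remains of the error is of size about $\exp(-0.65\,t^{3/2})$.

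Our main result, Theorem \ref{main}, has four parts.
\begin{itemize}
\item[(a)] It determines all polynomial feedbacks that match a given model in the sense of \cite{K}. It also bounds the order of such a model by $k+m$, unless the plant contains a linear input - output system.
\item[(b)] For $B\ne0$, it determines when one linear feedback works for every $G$, in the sense that the loop is locally exponentially stable and reproduces all small solutions of the model up to an error smaller than every exponential. It gives an explicit rate. No factorization of $G$ and no minimum phase assumption is needed.
\item[(c)] It shows that the same controller, suitably initialized, reproduces each small solution of the model exactly.
\item[(d)] It shows that no linear feedback has a better rate for the plants and models of Definition \ref{nondeg}. These include the example above.
\end{itemize}

Several ingredients are known. The Diophantine equation is that of linear pole placement \cite{AW}. Placing unwanted modes in the controller is the internal model principle \cite{FW}. Huang and Lin \cite{HL} included finitely many of the modes created by a nonlinearity, and Astolfi, Praly and Marconi \cite{APM} included infinitely many harmonics for periodic regulation of minimum phase systems. Those works concern persistent exogenous signals and the steady-state error. In our problem there is no exogenous signal and both $y$ and $y^*$ tend to zero, so the question is how small their difference can be. That the generating function of a convergent nonlinear recurrence has poles governed by products of the characteristic roots goes back to Fatou and Latt\`es \cite{La}. Our nonresonance condition is of the kind that occurs in Poincar\'e's linearization theorem. To our knowledge, neither the characterization in (b) nor the rate in (b) and (d) has appeared before.

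The paper has two parts. Sections 2 to 4 contain the framework, the construction of the feedback and its analysis. Section 5 treats the model matching problem. The classical facts that we use about entire functions (Jensen's formula, the three circles theorem, Hadamard's factorization and multiplication theorems) are in \cite{Ti}.

\section{The $\delta$-operators and $\delta$-series}
Unless we say otherwise, sequences are causal, that is, zero for $t<0$. We write $\delta_if(t)=f(t-i)$ and $\hat f(x)=\sum_tf(t)x^t$. A {\it linear $\delta$-series} $S=\sum_{i\ge0}s_i\delta_i$ acts by the finite sums $Sf(t)=\sum_{i\le t}s_if(t-i)$. We identify it with the formal series $\sum s_ix^i$, so that $\widehat{Sf}=S\hat f$. The star-product of \cite{K}, which is cascade connection, then becomes the ordinary product of series. The dot-product $(f\cdot h)(t)=f(t)h(t)$ becomes the Hadamard product.

The {\it modes} of a polynomial or entire function are the reciprocals of its nonzero roots. A mode $\mu$ is {\it stable} if $|\mu|<1$, and we put $\ell(\mu)=-\log|\mu|$. A polynomial is {\it stable} if it has no root in $|x|\le1$. A sequence $f$ is {\it fast} if $|f(t)|^{1/t}\to0$, that is, if $\hat f$ is entire. For $r\ge1$ let $\|f\|_r=\sum|f(t)|r^t$. Then
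\[ \|Sf\|_r\le\|S\|_r\|f\|_r,\qquad \|f\cdot h\|_r\le\sup|f|\,\|h\|_r. \]
The next lemma will allow us to differentiate fast sequences with respect to initial conditions.

\begin{lemma}\label{unif}
Let $h_t(\xi)$, $t\ge0$, be polynomials which are uniformly bounded near $0\in{\bf C}^N$. Suppose that $t\mapsto h_t(\xi)$ is fast for every small real $\xi$. Then $\sum h_t(\xi)x^t$ is holomorphic on ${\cal U}\times{\bf C}$, for some complex neighbourhood $\cal U$ of $0$.
\end{lemma}
\pf After rescaling, the hypotheses hold on the closed unit polydisc, with $|h_t|\le1$. Let $M_t(r)$ be the maximum of $|h_t|$ on the polydisc with centre $(i/4,\ldots,i/4)$ and radius $r$. Let $\omega$ be the $N$-fold product of the harmonic measure at $i/4$ of the upper half of the unit disc. The function $\log|h_t|$ is nonpositive and subharmonic in each variable. Harnack's inequality therefore gives
\[ \log M_t(1/8)\le c\int\log|h_t|\,d\omega \]
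with $c>0$ independent of $t$. The real cube has positive $\omega$-measure, so $t^{-1}\log M_t(1/8)\to-\infty$ by Fatou's lemma. Since $\log M_t(r)$ is convex in $\log r$ and $M_t(3/4)\le1$, we also have $t^{-1}\log M_t(1/2)\to-\infty$. The polydisc of radius $1/2$ is a neighbourhood of $0$. \eop

\section{The $\delta\epsilon$-polynomials and the Closed Loop}
Following \cite{K}, we call a polynomial in the delays of $y$ and $u$ a $\delta\epsilon$-polynomial. The plant (\ref{plant}) is $F[y,u]=0$, where
\[ F[y,u]=Ay-Bu-G[y,u],\qquad A=1+\sum a_ix^i,\qquad B=\sum b_jx^j. \]
We put $H=\gcd(A,B)$, with $H(0)=1$. If $y,u,y',u'$ are bounded by $\sigma\le1$, then
\begin{equation}\label{lip}
\|G[y,u]-G[y',u']\|_r\le K_r\sigma\,(\|y-y'\|_r+\|u-u'\|_r),
\end{equation}
where $K_r$ depends only on $G$ and $r$.

The model is a real polynomial $A_d$ of degree $n\ge1$ with $A_d(0)=1$. Its solutions satisfy $A_dy^*(t)=0$ for $t\ge n$. Equivalently, $\hat y^*=V/A_d$ with $\deg V<n$.

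A {\it feedback} is a real linear $\delta$-series $S$ with $S(0)=0$. Fix a number $N\ge\max(n,\deg B)$ of initial conditions. In the closed loop, $y(0),\ldots,y(N-1)$ are prescribed, $u=Sy$, and (\ref{plant}) holds for $t\ge N$. The sequence $\xi=F[y,u]$ vanishes for $t\ge N$. For $t<N$, the difference $\xi(t)-y(t)$ is a polynomial in the earlier outputs, without constant term. Hence the initial conditions and $\xi\in{\bf R}^N$ determine each other by polynomial maps that fix $0$, and we use $\xi$ as the initial datum. With $g=G[y,u]$ and $\Sigma=(A-BS)^{-1}$, the closed loop is
\begin{equation}\label{loop}
\hat y=\Sigma\,(\hat\xi+\hat g),\qquad \hat u=S\Sigma\,(\hat\xi+\hat g).
\end{equation}
Each $y(t)$ and $u(t)$ is a polynomial in $\xi$. We call $S$ {\it stabilizing} if $\Sigma$ and $S\Sigma$ converge in a disc of radius greater than one. This is internal stability of the linearized loop.

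\begin{pro}\label{stab}
If $S$ is stabilizing, there are $\theta>1$ and $K$ such that $\|y\|_\theta+\|u\|_\theta\le K|\xi|$ for all small complex $\xi$.
\end{pro}
\pf Choose $\theta>1$ with $\|\Sigma\|_\theta$ and $\|S\Sigma\|_\theta$ finite. By (\ref{lip}), for $K$ large and then $\xi$ small, the right-hand side of (\ref{loop}) is a contraction of the ball of radius $K|\xi|$ into itself. Its fixed point is the solution of the closed loop, since that solution is unique. \eop

There is a solution $y^*$ of the model with $y-y^*$ fast exactly when $A_d\hat y$ is entire. In that case $\hat y^*=V/A_d$, where $V$ is the remainder of $A_d\hat y$ modulo $A_d$. We call this unique $y^*$ the {\it limit solution} of $y$.

\begin{pro}\label{hol}
Suppose that $S$ is stabilizing and that $y$ has a limit solution for every small real $\xi$. Then $A_d\hat y$, $V$ and $\hat y-\hat y^*$ are holomorphic in $(\xi,x)$, for $\xi$ near $0$ and $x\in{\bf C}$. The function $E=A_d\Sigma$ is entire, and the differential of $V$ at $\xi=0$ is $\xi\mapsto E\hat\xi\bmod A_d$.
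\end{pro}
\pf By Proposition \ref{stab}, Lemma \ref{unif} applies to $h_t=A_dy(t)$. Division with remainder by $A_d$ preserves holomorphic dependence on $\xi$. By (\ref{loop}), the part of $A_d\hat y$ which is linear in $\xi$ is $E\hat\xi$. \eop

\section{The Infinite Linear Factors}
In this section we construct the feedback, using only $A$, $B$ and $A_d$. We assume that $B\ne0$ and that the following conditions hold.
\begin{itemize}
\item[(C1)] $A_d$ and $H$ are stable.
\item[(C2)] No mode of $A_d$ is a product of two or more modes of $A_dH$, repetitions being allowed.
\end{itemize}

{\small\sf
\vskip 8pt\noindent\underline{\bf The Infinite Linear Factors (ILF) - Algorithm.}
\vskip 5pt
\step{Input} The polynomials $A,B,A_d$.
\step{Output} Entire functions $R,Z$ and the feedback $S=Z/R$.
\step{STEP 1} List the distinct modes $\lambda_1,\ldots,\lambda_q$ of $A_dH$, with $|\lambda_1|$ largest, and put $\ell_i=\ell(\lambda_i)$. Let $\Gamma$ be the set of products of one or more of them, and $\Gamma_2$ the set of products of two or more, repetitions being allowed.
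\step{STEP 2} Write $B=B_1B_2$, where $B_1$ is the product of all the factors $1-\mu x$ of $B$ with $\mu\in\Gamma$.
\step{STEP 3} {\bf IF} $A_d$ has simple roots and $B_1=1$ (the {\it simple case}) {\bf THEN} put $\beta=0$ {\bf ELSE} put $\beta=\deg(A_dB_1)$. Put $\nu(\mu)=1-\beta+\lfloor2\beta\ell(\mu)/\ell_1\rfloor$ and
\[ \Pi=\prod_{\mu\in\Gamma}(1-\mu x)^{\nu(\mu)},\qquad \Pi_2=\prod_{\mu\in\Gamma_2}(1-\mu x)^{\nu(\mu)-\beta}. \]
\step{STEP 4} Find a real polynomial $C$, prime to $A_d$, such that $xB_2$ divides $A\Pi_2C-A_d$.
\step{STEP 5} Put $E=\Pi_2C$, $R=B_1E$ and $Z=(AE-A_d)/B_2$.
\par}
\vskip 8pt

Since $H$ divides $B_1$, in the simple case we have $H=1$, $q=n$ and $\nu=1$. Counting the lattice points in a simplex gives, as $L\to\infty$,
\begin{equation}\label{count}
\sum_{\mu\in\Gamma,\ \ell(\mu)\le L}\nu(\mu)\le(\gamma+o(1))L^\rho .
\end{equation}
Here $\rho=n$ and $\gamma=1/(n!\,\ell_1\cdots\ell_n)$ in the simple case. Otherwise $\rho=q+1$ and $\gamma=2\beta/(q!\,\ell_1^2\ell_2\cdots\ell_q)$. We define
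\[ p=\rho+2,\qquad b_*=\frac{\gamma}{p(p-1)\ell_1},\qquad \kappa=\frac{p-1}{p}\,(pb_*)^{-1/(p-1)}. \]
These constants are related by
\begin{equation}\label{leg}
\max_{L\ge0}\,(tL-b_*L^p)=\kappa t^{p/(p-1)},\qquad \max_{t\ge0}\,(tL-\kappa t^{p/(p-1)})=b_*L^p .
\end{equation}
In the simple case,
\begin{equation}\label{kappa}
\frac p{p-1}=\frac{n+2}{n+1},\qquad \kappa=\frac{n+1}{n+2}\Big((n+1)!\;\ell_1^2\,\ell_2\cdots\ell_n\Big)^{1/(n+1)} .
\end{equation}

\begin{theo}\label{alg}
All the steps of the ILF-Algorithm can be carried out, and $S$ is a stabilizing feedback. The functions $E$ and $A_d$ have no common zero, $A_dB_1\Pi_2$ divides $\Pi$, and the closed loop is
\begin{equation}\label{loop2}
A_d\hat y=E\,(\hat\xi+\hat g),\qquad A_dB_1\hat u=Z\,(\hat\xi+\hat g).
\end{equation}
\end{theo}
\pf By (\ref{count}) the products are entire. Their coefficients are real, because $\Gamma$ and $\Gamma_2$ are closed under conjugation. By the choice of $B_1$, the polynomial $xB_2$ has no zero in common with $A\Pi_2$ or with $A_d$. Hermite interpolation thus gives a polynomial $C$ as in Step 4, even one with $C\equiv1$ modulo $A_d$. By (C2), $E$ does not vanish at the roots of $A_d$.

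The function $Z$ is entire, $Z(0)=0$, $R(0)=1$ and
\[ AR-BZ=A_dB_1 . \]
Hence $\Sigma=E/A_d$ and $S\Sigma=Z/(A_dB_1)$. This gives (\ref{loop2}). It also shows that $S$ is stabilizing, since $A_dB_1$ is stable.

In the simple case $A_d\Pi_2=\Pi$, by (C2). In the other case every mode of $A_dB_1$ lies in $\Gamma$ and has multiplicity at most $\beta$, while $\nu\ge\beta+1$. The divisibility follows. \eop

\begin{lemma}\label{dot}
If $\Pi\hat f$ and $\Pi\hat h$ are holomorphic in $|x|<r$, where $r>1$, then $\Pi_2\widehat{f\cdot h}$ is holomorphic in $|x|<r\min(r,e^{\ell_1})$.
\end{lemma}
\pf Subtracting principal parts, write $f=f_1+f_2$. Here $\hat f_2$ is holomorphic in $|x|<r$, and $f_1$ is a finite sum of terms $P_\mu(t)\mu^t$ with $\mu\in\Gamma$ and $\deg P_\mu<\nu(\mu)$. Write $h=h_1+h_2$ in the same way. The series of $f_1\cdot h_2$, $f_2\cdot h_1$ and $f_2\cdot h_2$ converge in the stated disc. The series of $f_1\cdot h_1$ is a sum of rational functions, each with a single pole $1/(\mu\mu')$ of order at most $\nu(\mu)+\nu(\mu')-1$. By the definition of $\nu$, this order is at most $\nu(\mu\mu')-\beta$. \eop

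By a {\it monomial} we mean a dot-product of one or more delays of $y$ and $u$.

\begin{theo}\label{poles}
Let $y,u$ decay exponentially and satisfy (\ref{loop2}), where $g=G[y,u]$ and $E,Z$ are any entire functions. Then $\Pi_2\hat g$ is entire, and so is $\Pi\hat f$ for every monomial $f$.
\end{theo}
\pf Suppose that $\Pi\hat y$ and $\Pi\hat u$ are holomorphic in $|x|<r$. This is true for some $r>1$. Put $r'=r\min(r,e^{\ell_1})$. By Lemma \ref{dot} and induction on the degree, $\Pi_2\hat f$ is holomorphic in $|x|<r'$ for each monomial $f$ of degree at least two. So is $\Pi_2\hat g$. Since $A_dB_1\Pi_2$ divides $\Pi$, equations (\ref{loop2}) extend $\Pi\hat y$ and $\Pi\hat u$ to $|x|<r'$. Under repetition of this argument the radii tend to infinity. \eop

\begin{theo}\label{rate}
Under the feedback of the ILF-Algorithm, for every $G$, each exponentially decaying solution $(y,u)$ of the closed loop has a limit solution $y^*$, and
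\begin{equation}\label{upper}
\limsup_{t\to\infty}\frac{\log|y(t)-y^*(t)|}{t^{p/(p-1)}}\le-\kappa .
\end{equation}
\end{theo}
\pf By Theorem \ref{poles}, $A_d\hat y=C\Pi_2(\hat\xi+\hat g)$ is entire, so $y^*$ exists. We shall bound the growth of $\hat y-\hat y^*$. Fix $0<\tau<\ell_1$, let $L$ be large, and put $\eta=L^{-\rho-2}$.

\smallskip\noindent{\it The size of the products.} Put $\Psi(s)=\sum_{\mu\in\Gamma}\nu(\mu)\max(s-\ell(\mu),0)$. By (\ref{count}),
\begin{equation}\label{psi}
\Psi(L)\le(\gamma+o(1))\frac{L^{p-1}}{p-1},\qquad \Psi(L+1)-\Psi(L)=O(L^\rho).
\end{equation}
Let $|z|=e^s$ with $0\le s\le L+1$. The ratio $|1-\mu z|/\max(1,|\mu z|)$ lies between $1-e^{-|s-\ell(\mu)|}$ and $1+e^{-|s-\ell(\mu)|}$. Also $\sum\nu(\mu)e^{-|s-\ell(\mu)|}=O(L^\rho)$. Consequently
\begin{equation}\label{up}
\log|\Pi(z)|\le\Psi(s)+O(L^\rho),\qquad \log|\Pi_2(z)|\le\Psi(s)+O(L^\rho).
\end{equation}
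Call $z$ {\it distant} if $|1-\mu z|\ge\eta$ for all $\mu\in\Gamma$. For such $z$, the ratio is at least $\eta/e$ in each of the $O(L^\rho)$ factors with $|s-\ell(\mu)|\le1$. Hence
\begin{equation}\label{low}
\log|\Pi(z)|\ge\Psi(s)-O(L^\rho\log L)\qquad\mbox{for distant }z.
\end{equation}

Let $\cal F$ be a finite set of monomials that contains $y$, $u$, the monomials of $G$ and all their factors. We study the locally bounded function
\[ M(s)=\max\Big(0,\ \max_{f\in{\cal F}}\max_{|z|=e^s}\log|\Pi(z)\hat f(z)|-\Psi(s)\Big). \]
By (\ref{count}), there is $L'\in[L,L+1/L]$ at distance at least $3\eta$ from all the numbers $\ell(\mu)$, $\mu\in\Gamma$. Put
\[ M^*=\max_{\tau\le s\le L'-\tau}\big(M(s)+M(L'-s)\big). \]

\noindent{\it The size of a dot-product.} For $f,h\in\cal F$ we use Hadamard's formula
\begin{equation}\label{had}
\widehat{f\cdot h}(x)=\frac1{2\pi i}\int\hat f(z)\,\hat h(x/z)\,\frac{dz}z\qquad(x\ne0,\ 1/x\notin\Gamma_2).
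\end{equation}
The cycle must wind once around $0$ and the points $\mu x$, and not around the points $1/\mu$, for $\mu\in\Gamma$. For $|x|<1$ the formula follows by termwise integration over the unit circle. The integral does not depend on the cycle and is locally holomorphic in $x$, so the formula holds in general.

Let $|x|=e^{L'}$. We integrate over the boundary of
\[ \Omega=\{z:|z|<e^\tau\}\ \cup\ \bigcup_{\mu\in\Gamma}\{z:|z-\mu x|<\eta|z|\}. \]
These sets are discs, and all but $O(L^\rho)$ of them lie inside the first. Thus $\int_{\partial\Omega}|dz/z|=O(L^\rho)$.

Every $z\in\overline\Omega$ is distant. For $|z|\le e^\tau$ this follows from $\tau<\ell_1$. For the other discs, the inequalities $|1-\mu x/z|\le\eta$ and $|1-\mu'z|<\eta$ would give $|L'-\ell(\mu\mu')|<3\eta$, contrary to the choice of $L'$. In particular, $\partial\Omega$ is an admissible cycle. On it, $x/z$ is also distant, and $e^\tau\le|z|\le e^{L'-\tau}$. Applying (\ref{low}) to both factors in (\ref{had}), we obtain
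\[ \log|\widehat{f\cdot h}(x)|\le M^*+O(L^\rho\log L). \]

\noindent{\it The recursion.} The last bound holds for all the members of $\cal F$ of degree at least two, and hence for $\hat\xi+\hat g$. By (\ref{up}), $\log|E(x)|$ and $\log|Z(x)|$ are at most $\Psi(L)+O(L^\rho)$. It now follows from (\ref{loop2}) that
\begin{equation}\label{circle}
\log|\hat f(x)|\le M^*+\Psi(L)+O(L^\rho\log L)\qquad(f\in{\cal F},\ |x|=e^{L'}).
\end{equation}
Multiply $\hat f$ by $\Pi$ and use (\ref{psi}), (\ref{up}) and the maximum principle. This gives
\begin{equation}\label{rec}
M(L)\le M^*+\Psi(L)+O(L^\rho\log L).
\end{equation}

Choose $b$ with $bp\tau>\gamma/(p-1)$, and put $\Phi(s)=bs^p+Ks^2$ with $K\ge0$. For large $L$ we have $L'-\tau\le L-\tau/2$ and $\tau^2+(L'-\tau)^2\le L^2$. By convexity, for $\tau\le s\le L'-\tau$,
\[ \Phi(s)+\Phi(L'-s)\le\Phi(\tau)+\Phi(L'-\tau)\le\Phi(L)-(bp\tau+o(1))L^{p-1}, \]
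where the $o(1)$ does not depend on $K$. By (\ref{psi}) and (\ref{rec}), there is therefore an $L_0$, independent of $K$, with the following property: if $L\ge L_0$ and $M\le\Phi$ on $[\tau,L-\tau/2]$, then $M(L)\le\Phi(L)$. Choose $K$ so that $M\le\Phi$ on $[\tau,L_0]$. Induction in steps of $\tau/2$ gives $M\le\Phi$ on $[\tau,\infty)$.

The function $\hat y^*$ is bounded near infinity. So (\ref{circle}) and Cauchy's inequality for the entire function $\hat y-\hat y^*$ give
\[ \log|y(t)-y^*(t)|\le(b+o(1))L^p-tL \]
as $L\to\infty$, uniformly in $t$. Take $L=(t/pb)^{1/(p-1)}$, and then let $\tau\to\ell_1$ and $b\to b_*$. By (\ref{leg}) we obtain (\ref{upper}). \eop

\section{The Model Matching Problem}
We use two notions of matching. The first is that of \cite{K}.

\begin{defi}
A polynomial feedback $S$ matches $A_d$ {\rm exactly} if $F[y^*,Sy^*](t)=0$ for every solution $y^*$ of the model and all $t\ge\max(k,m+\deg S)$.
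\end{defi}
This says that the closed loop produces $y^*$ when its initial conditions are taken from $y^*$. Part (b) of \cite[Theorem 5.2]{K} concerns the same notion for a factor of $A_d$.

\begin{defi}\label{asym}
A feedback $S$ matches $A_d$ {\rm locally} if {\rm(i)} it is stabilizing, {\rm(ii)} for every small real $\xi$ the output has a limit solution, and {\rm(iii)} the limit solutions obtained from any neighbourhood of $\xi=0$ include all sufficiently small solutions of the model.
\end{defi}
Here the plant need not start on a trajectory of the model, and the initial values of $y^*$ may differ from those of $y$.

The law $S=Z/R$ of Section 4 is realized by
\[ u(t)=\zeta_0(t),\qquad \zeta_j(t+1)=\zeta_{j+1}(t)+Z_{j+1}y(t)-R_{j+1}u(t)\quad(j\ge0), \]
where $R_j,Z_j$ are the coefficients of $R,Z$. From the initial state $\zeta_j(0)=J(j)$, this controller produces $Ru=Zy+J$. The state $J=0$ gives $u=Sy$.

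The following procedure deals with exact matching.

{\small\sf
\vskip 8pt\noindent\underline{\bf The Exact Matching (EM) - Algorithm.}
\vskip 5pt
\step{Input} The plant $F$ and the model $A_d$.
\step{Output} A real algebraic set $\cal W$ and the polynomials $S_W$.
\step{STEP 1} Put $D=\gcd(A_d,B)$. {\bf IF} $D$ does not divide $A$ {\bf THEN} return ${\cal W}=\emptyset$ {\bf ELSE} find $S_0$ with $BS_0\equiv A$ modulo $A_d$.
\step{STEP 2} Put $S_W=S_0+WA_d/D$, where $W$ is an undetermined polynomial with $\deg W<\deg D$. (If $D=1$, then $W=0$.)
\step{STEP 3} For a polynomial $P$ with remainder $\sum_{i<n}p_ix^i$ modulo $A_d$, put $\langle P\rangle=\sum p_iX_i$. In $F$, replace $y(t-i)$ by $\langle x^i\rangle$ and $u(t-j)$ by $\langle x^jS_W\rangle$.
\step{STEP 4} Return the set $\cal W$ of those $W$ for which the resulting polynomial in $X_0,\ldots,X_{n-1}$ is zero.
\par}
\vskip 8pt

It remains to describe the plants for which we prove optimality. Suppose that:
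\begin{itemize}
\item[(C3)] $A_d$ is stable, its $n$ modes are multiplicatively independent, and $|\lambda_1|>|\lambda_i|$ for $i>1$. Moreover, $b_m\ne0$ and $B$ has no stable mode.
\end{itemize}
For instance, $B=b_mx^m$ is allowed. Using multi-indexes $\alpha$, substitute formally
\[ y=\sum c_i\lambda_i^t,\qquad u=\sum_{|\alpha|\ge1}U_\alpha c^\alpha(\lambda^\alpha)^t \]
into (\ref{plant}). Since $B(\lambda^{-\alpha})\ne0$, this determines the $U_\alpha$ recursively, as polynomials in the coefficients of $A$ and $G$. Let $G^y_i$ and $G^u_j$ be the partial derivatives of the quadratic part of $G$ with respect to $y(t-i)$ and $u(t-j)$, evaluated at the point $y(t-i)=\lambda_1^{-i}$, $u(t-j)=U_{(1,0,\ldots,0)}\lambda_1^{-j}$.

\begin{defi}\label{nondeg}
The plant and the model form a {\rm nondegenerate pair} if {\rm(C3)} holds, $H=1$, $U_\alpha\ne0$ for all $|\alpha|\ge2$, and $b_mG^y_k+a_kG^u_m\ne0$.
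\end{defi}
Such a pair satisfies (C1) and (C2) and belongs to the simple case. Proposition \ref{generic} below shows that, under (C3), almost every pair is nondegenerate.

\begin{theo}\label{main}
Consider the plant (\ref{plant}) and a model $A_d$ of order $n$.

{\rm a)} The polynomial feedbacks that match $A_d$ exactly are precisely
\[ S=S_W+QA_d,\qquad W\in{\cal W}, \]
where $Q$ is any real polynomial with $Q(0)=-S_W(0)$. Put $A_0=A/H$ and $B_0=B/H$. If $F[B_0w,A_0w]=0$ for all sequences $w$, then every model prime to $B_0$ can be matched exactly. Otherwise, exact matching requires $n\le k+m$.

{\rm b)} Let $B\ne0$. There is a feedback which matches $A_d$ locally for every nonlinear part $G$, of any degree and with any delays, if and only if {\rm(C1)} and {\rm(C2)} hold. The feedback of the ILF-Algorithm is then such a feedback, and for each $G$ it satisfies (\ref{upper}) for all sufficiently small initial conditions.

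{\rm c)} Let $B\ne0$ and let {\rm(C1)} and {\rm(C2)} hold. For each $G$ and each sufficiently small solution $y^*$ of the model, there is a fast sequence $J$ with the following property. The plant with the initial conditions $y^*(0),\ldots,y^*(N-1)$ and the controller $Ru=Zy+J$ produces $y(t)=y^*(t)$ for all $t$, with an exponentially decaying input.

{\rm d)} Let the pair be nondegenerate and let $N>n$. If a feedback $S$ matches $A_d$ locally for this one plant, then $S$ is not rational, and for almost all small initial conditions
\begin{equation}\label{lower}
\limsup_{t\to\infty}\frac{\log|y(t)-y^*(t)|}{t^{(n+2)/(n+1)}}\ge-\kappa,
\end{equation}
with $\kappa$ as in (\ref{kappa}). Thus the ILF-Algorithm attains the optimal exponent and the optimal constant.
\end{theo}

\pf We treat the four parts in turn.

\smallskip\noindent{\bf Case I. Polynomial feedback.} Extend the solutions of the model to all $t\in{\bf Z}$ by means of the recurrence. The shift is a bijection of the resulting space. Hence $S$ matches exactly if and only if $F[y^*,Sy^*](0)=0$ for all the extended solutions. The values $X_i=y^*(-i)$, $0\le i<n$, are free coordinates on this space, and $Py^*(0)=\langle P\rangle$. So the condition is that the substitution of Step 3, made with $S$, gives the zero polynomial. This depends only on $S$ modulo $A_d$. The linear part of the condition is $BS\equiv A$ modulo $A_d$. That congruence is solvable exactly when $D$ divides $A$, and its solutions are then the $S_W+QA_d$. The first assertion follows.

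Suppose that $F[B_0w,A_0w]$ vanishes identically and that $A_d$ is prime to $B_0$. Choose a feedback with $SB_0\equiv A_0$ modulo $A_d$. Every extended solution has the form $y^*=B_0w$, with $w$ another one, and then $Sy^*=A_0w$. Thus $S$ matches exactly.

Now suppose that $S$ matches exactly and $n>k+m$. The vectors
\[ (y(0),\ldots,y(-k),u(0),\ldots,u(-m)),\qquad(y,u)=(y^*,Sy^*), \]
form a linear subspace on which $F$ vanishes. Its defining equations are $(P_1y-P_2u)(0)=0$, where $\deg P_1\le k$, $\deg P_2\le m$ and $P_1\equiv P_2S$ modulo $A_d$. For each such pair, $P_1B-P_2A$ is divisible by $A_d$ and has degree less than $n$. Therefore $P_1B_0=P_2A_0$. It follows that the vector of every pair $(B_0w,A_0w)$ lies in the subspace, so $F[B_0w,A_0w]$ vanishes identically.

\smallskip\noindent{\bf Case II. Local matching.} Assume (C1) and (C2). Theorem \ref{alg}, Proposition \ref{stab} and Theorem \ref{rate} give (i), (ii) and (\ref{upper}). The map $\xi\mapsto E\hat\xi\bmod A_d$ is onto, because $N\ge n$ and $E$ does not vanish at the roots of $A_d$. By Proposition \ref{hol}, $\xi\mapsto V$ is a submersion at $0$. This gives (iii).

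Conversely, let $S$ match locally for every $G$. The identity $A\Sigma-BS\Sigma=1$ holds on the closed unit disc, so $H$ is stable. The function $E=A_d\Sigma$ is entire, and for $G=0$ we have $V=E\hat\xi\bmod A_d$. By (iii), $E$ vanishes at no root of $A_d$. Every root of $A_d$ is thus a pole of $\Sigma$, and so $A_d$ is stable.

Suppose that a mode $\lambda$ of $A_d$ equals $\mu_1\cdots\mu_j$, where $j\ge2$ and the $\mu_i$ are modes of $A_dH$. Define $y_1,u_1$ by $\hat y_1=\Sigma$ and $\hat u_1=S\Sigma=(A\Sigma-1)/B$. Both functions are meromorphic with finitely many poles. At least one of them has a pole at $1/\mu_i$. For a mode of $A_d$ we have just seen this, and for a mode of $H$ it follows from $A\hat y_1-B\hat u_1=1$.

Multiply that function by a complex polynomial $L_i$, with $L_i(0)=0$, which removes its other poles and leaves a simple pole at $1/\mu_i$. After scaling $L_i$, the corresponding sequence $L_iy_1$ or $L_iu_1$ is $\mu_i^t$ plus a fast sequence. The dot-product of these $j$ linear expressions is a complex homogeneous $\delta\epsilon$-polynomial, not involving $y(t)$, whose value at $[y_1,u_1]$ is $\lambda^t$ plus a fast sequence. Taking the real or the imaginary parts of its coefficients, we get a real $G$ for which the series of $g_1=G[y_1,u_1]$ has a pole at $1/\lambda$.

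For this plant take $\xi=(\sigma,0,\ldots,0)$. By (\ref{loop}), the coefficient of $\sigma^j$ in $A_d\hat y$ is $E\hat g_1$. It has a pole at $1/\lambda$, which contradicts Proposition \ref{hol}. Hence (C2) holds.

\smallskip\noindent{\bf Case III. Zero error.} By (iii), $y^*$ is the limit solution of a closed-loop solution $(y,u)$ with $\xi$ small. Put $f=y-y^*$. Fix $r\ge\theta$ larger than the moduli of all the roots of $B$, with $\theta$ as in Proposition \ref{stab}. By Proposition \ref{hol}, $\|f\|_r\to0$ as $\xi\to0$. For any sequence $v$,
\[ F[y^*,u+v]=\xi+T(v)-Bv,\qquad T(v)=-Af+G[y,u]-G[y-f,u+v]. \]

For $|x_0|<r$, the map $\hat h\mapsto(\hat h(x)-\hat h(x_0))/(x-x_0)$ has norm at most $1/(r-|x_0|)$ with respect to $\|\cdot\|_r$. Hence taking the quotient in the division by $B$ is a bounded real operator ${\cal Q}$. By (\ref{lip}), for $\xi$ small, $v\mapsto{\cal Q}T(v)$ is a contraction of a fixed small ball into itself. At its fixed point, $T(v)-Bv$ vanishes for $t\ge\deg B$. Thus $(y^*,u+v)$ satisfies (\ref{plant}) for $t\ge N$.

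We claim that $v$ is fast. Suppose that $\hat v$ is holomorphic in $|x|<r'$, where $r'\ge r$. The sequences $y,u,f,v$ are $O(\theta^{-t})$ and $f$ is fast. Every term of $G[y,u]-G[y-f,u+v]$ contains a delay of $f$ or $v$ and at least one more factor. So the series of $T(v)$, and with it $B\hat v$, is holomorphic in $|x|<\theta r'$. Since $B$ has no root in $|x|\ge r$, the same is true of $\hat v$. Repeating this proves the claim.

Now $J=R(u+v)-Zy^*=Rv+Zf$ is fast. The plant and the controller with this initial state have exactly one solution for the given initial conditions, and it is $(y^*,u+v)$.

\smallskip\noindent{\bf Case IV. Optimality.} Let $S$ be any feedback that matches locally. By Proposition \ref{hol}, $E=A_d\Sigma$ is entire, and $E(0)=1$. The function $Z=A_dS\Sigma=(AE-A_d)/B$ is also entire, since it is holomorphic near the closed unit disc, which contains all the roots of $B$. Thus (\ref{loop2}) holds with $B_1=1$, and Theorem \ref{poles} applies.

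Write $y^*=\sum c_i\lambda_i^t$. The $c_i$ are analytic in $\xi$, and by (iii) none of them vanishes identically. We discard the null set on which $c_1\cdots c_n=0$. By Theorem \ref{poles}, $\hat u$ has at most simple poles, at the distinct points $\lambda^{-\alpha}$. So $u$ has an asymptotic expansion in the exponentials $(\lambda^\alpha)^t$. Such expansions are unique and can be multiplied. Substitution into (\ref{plant}) shows that the coefficients are $U_\alpha c^\alpha$.

Therefore $\hat\xi+\hat g=A\hat y-B\hat u$ has a pole at each $\lambda^{-\alpha}$ with $|\alpha|\ge2$. Its product with $E$ is entire, so
\begin{equation}\label{zeros}
E(\lambda^{-\alpha})=0\qquad(|\alpha|\ge2).
\end{equation}
In particular, neither $E$ nor $S$ is rational.

We shall show that two different values of $\xi$ with the same $y^*$ cannot both violate (\ref{lower}). This is enough. Indeed, off a null set the analytic map $\xi\mapsto V$ has locally constant rank. As $N>n$, its level sets are, in local coordinates, parallel affine subspaces of positive dimension. A Borel set that meets each of them at most once is null, by Fubini's theorem.

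Suppose, then, that two different solutions $(y,u)$ and $(y',u')$ have the same $y^*$ and both violate (\ref{lower}). Put $f=y-y'$, $v=u-u'$ and $h=Af-Bv$. The inputs have the same expansion, so all three sequences are fast. Moreover $f\ne0$ and
\begin{equation}\label{diff}
A_d\hat f=E\hat h .
\end{equation}
Let $|f|_s=(\sum|f(t)|^2e^{2st})^{1/2}$, the quadratic mean of $\hat f$ on $|x|=e^s$, and put $\varphi(s)=\log|f|_s$. By our assumption and (\ref{leg}), there is $b<b_*$ such that
\begin{equation}\label{small}
\varphi(s)\le bs^{n+2}\qquad\mbox{for large }s.
\end{equation}

We first bound $h$ from below. By (\ref{zeros}) and (\ref{diff}), $\hat f$ is not a polynomial. Thus $|f|_s$ grows faster than every exponential in $s$, and finitely many terms of any sequence are negligible in comparison. Since $\lambda_1$ is dominant, the mean value theorem applied to $G$ gives, as $t\to\infty$,
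\begin{equation}\label{mvt}
h(t)=c_1\lambda_1^t\Big(\sum_{i=1}^k(G^y_i+o(1))f(t-i)+\sum_{j=0}^m(G^u_j+o(1))v(t-j)\Big).
\end{equation}
Put $Y=\delta_kf$ and $X=\delta_mv$. A delay $\delta_i$ multiplies $|\cdot|_s$ by $e^{is}$, so the smaller delays are negligible as $s\to\infty$. The coefficients in (\ref{mvt}) tend to zero, and hence $|h|_s=o(|Y|_s+|X|_s)$. From $h=Af-Bv$ we get $|a_kY-b_mX|_s=o(|Y|_s+|X|_s)$. As $b_m\ne0$, this means that
\[ |X-(a_k/b_m)Y|_s=o(|Y|_s). \]
Inserting this into (\ref{mvt}), we find
\begin{equation}\label{hlow}
|h|_s=\Big(\big|c_1(G^y_k+a_kG^u_m/b_m)\big|+o(1)\Big)\,|Y|_{s-\ell_1}.
\end{equation}
The constant is positive, by nondegeneracy.

Next we bound $E$ from below. By (\ref{small}) and (\ref{hlow}), $\hat f$ and $\hat h$ have order zero. By (\ref{diff}) and Hadamard's factorization theorem, $E=\prod(1-\mu x)$, the product running over the modes of $E$ with multiplicity. The zeros of $E$ are among those of $A_d\hat f$. So (\ref{small}) and Jensen's formula, at the radius $e^{2s}$, show that $O(s^{n+1})$ of these modes have $\ell(\mu)\le s$. On $|x|=e^s$,
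\[ \log|E(x)|\ge\sum_\mu\max(s-\ell(\mu),0)-\Theta(s),\qquad \Theta(s)=-\sum_\mu\log\big(1-e^{-|s-\ell(\mu)|}\big). \]
The numbers $\lambda^\alpha$ are distinct, so by (\ref{zeros}) the first sum is at least $(\gamma+o(1))s^{n+1}/(n+1)$. The function $-\log(1-e^{-|s|})$ is integrable and has exponentially small tails. Therefore $\int_0^L\Theta(s)\,ds=O(L^{n+1})$.

Taking quadratic means in (\ref{diff}) and using (\ref{hlow}), we obtain for large $s$
\[ \varphi(s)-\varphi(s-\ell_1)\ge(\gamma+o(1))\frac{s^{n+1}}{n+1}-\Theta(s)-O(s). \]
Integrate from a fixed large value up to $L$. Since $\varphi$ is increasing,
\[ \ell_1\varphi(L)\ge\int_{L-\ell_1}^L\varphi(s)\,ds\ge(\gamma+o(1))\frac{L^{n+2}}{(n+1)(n+2)} . \]
Thus $\varphi(L)\ge(b_*+o(1))L^{n+2}$, which contradicts (\ref{small}). \eop

\begin{pro}\label{generic}
Fix $k$, $m$ and a bound $d$ for the degree of $G$.

{\rm1)} If $d\ge3$, then for almost every plant no polynomial feedback matches any model exactly.

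{\rm2)} If $d\ge2$ and $B,A_d$ satisfy {\rm(C3)}, then the pair is nondegenerate for almost every choice of $A$ and $G$.
\end{pro}
\pf 1) Let $S$ match $A_d$ exactly, let $x_0$ be a root of $A_d$, and put $s=S(x_0)$. The identity of Step 4 also holds for complex solutions of the model. So each homogeneous part of $F$ vanishes at $y=x_0^{-t}$, $u=sx_0^{-t}$. The parts of degrees $1,2,3$ express the coefficients of $y(t-1)$, $y(t-1)^2$ and $y(t-1)^3$ rationally in terms of $x_0$, $s$ and the other coefficients. Three coefficients have been replaced by two parameters, so these plants lie in a proper algebraic subset.

2) The pair is degenerate only when one of countably many polynomials in the coefficients of $A$ and $G$ vanishes. We check that none of them is identically zero. We have $H=1$ for all but finitely many $a_1$, when the other coefficients are fixed. For $G=y(t-k)^2$ we have $b_mG^y_k+a_kG^u_m=2b_m\lambda_1^{-k}\ne0$. For $G=y(t-j)\,Bu(t)$, the plant is $Bu(t)=Ay(t)/(1+y(t-j))$. The geometric series then shows that $U_\alpha$ is a nonzero multiple of
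\begin{equation}\label{ua}
\sum_i\alpha_i\lambda_i^jA(1/\lambda_i).
\end{equation}
For $j=1$, the coefficient of $a_1$ in this sum is $|\alpha|\ne0$. \eop

\begin{exa}\rm
Let $y(t)=u(t-1)+y(t-1)u(t-1)-\frac12y(t-1)^2$ and $A_d=1-x/2$. By part (a), a polynomial feedback matches exactly if and only if $S(2)=\frac12$. One such law is $u(t)=\frac14y(t-1)$. Here a cross-product cancels a pure output term. The criterion of \cite{K} does not detect this, since each of its three cases requires the nonlinear pure output terms to vanish by themselves on the model.
\end{exa}

\begin{exa}\rm
For the plant (\ref{bil}) we have $A=1+x$ and $B=x$. At a root $x_0$ of an exactly matched model we need $1+x_0=x_0S(x_0)$ and $x_0^3S(x_0)=0$. Hence $x_0=-1$, and no polynomial feedback matches a stable model exactly.

For $A_d=1-x/2$, the ILF-Algorithm gives $\Pi_2=\prod_{j\ge2}(1-2^{-j}x)$, and we may take $C=1-x$. The feedback is
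\[ u(t)-\tfrac32u(t-1)+\tfrac7{12}u(t-2)-\cdots=-\tfrac{11}{12}y(t-1)+\tfrac{83}{168}y(t-2)-\cdots \]
For all small initial conditions it gives
\[ |y(t)-y^*(t)|\le\exp\Big(-\big(\tfrac{2\sqrt2}3\log2+o(1)\big)\,t^{3/2}\Big). \]
The same law gives the same bound if $y(t-2)u(t-1)$ is replaced by any other $G$. For (\ref{bil}) itself, $a_2=0$ and $G^y_2=3$, and (\ref{ua}) with $j=2$ is nonzero. So the pair is nondegenerate, and for $N\ge2$ the bound is optimal in the sense of part (d).
\end{exa}

\begin{exa}\rm
The aircraft example of \cite{K} is
\[ y(t)-3y(t-1)=u(t-2)+y(t-2)^2-2y(t-1)y(t-2), \]
with $A_d=(1-x/2)(1+x/3)$. In \cite{K} only the solutions $c2^{-t}$ are matched. The nonlinear part does not vanish on $(-3)^{-t}$, so by part (a) no polynomial feedback matches the whole model exactly. Conditions (C1) and (C2) hold, and we are in the simple case. Part (b) matches the whole model locally, with $\kappa=\frac34(6\log^22\,\log3)^{1/3}>1.1$ and hence with error $O(\exp(-1.1\,t^{4/3}))$.
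\end{exa}

\section{Concluding Remark}
Exact matching with finitely many delays is decided by a finite algebraic test, which almost all plants of degree at least three fail. With infinitely many delays and $B\ne0$, conditions (C1) and (C2) characterize local matching for all nonlinear parts at once, and the optimal rate is now known for nondegenerate pairs. These last results are local, with a neighbourhood that depends on $G$, and they require the linear part to be known exactly. We have not determined the optimal rate when $B$ has stable modes, or when the dominant modes of the model form a complex pair.

\end{document}
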